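# A Short Proof of the Consistency of Regularized Boosting With Weakly Dependent Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lozano, Kulkarni, and Schapire proved that 1-norm regularized boosting is Bayes-risk consistent for stationary algebraically β-mixing data, and strongly consistent when the mixing exponent exceeds one. This paper gives a short proof of the full theorem. The observations are replaced by random signs one at a time, and a tail bound is obtained by adding the zero function to the class of composite classifiers. Independent blocks, coupling, chaining, and McDiarmid's inequality are not needed. Beyond basic probability, the proof quotes only Sauer's lemma and the tail bound for fair coin tosses. The same estimate yields consistency for every stationary β-mixing sequence, with a regularization parameter that does not depend on the mixing rate.**

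***Index Terms*— Bayes-risk consistency, beta-mixing, boosting, classification, dependent data, regularization, replacement method.**

## I. Introduction

Boosting algorithms such as AdaBoost [6] classify by a weighted vote of simple rules, with weights chosen to make a convex cost small on the training set. A small training cost does not by itself force the probability of error toward the Bayes error, so consistency theorems place some limit on the complexity of the vote. For independent observations, Lugosi & Vayatis [13] obtained consistency by bounding the 1-norm of the weights, and Bartlett & Traskin [3] by bounding the number of rounds. The relation between convex costs and classification error was developed by Zhang [21] and Bartlett et al. [2].

Lozano et al. [11], [12] carried the theorem of [13] over to stationary β-mixing observations. They cut the sample into odd blocks, even blocks, and a remainder, and pass to independent blocks by a lemma of Yu [20]. They bound the mean of the uniform deviation between empirical and true costs using symmetrization, contraction, an entropy integral, and a covering bound for VC classes. A second blocking argument and McDiarmid's inequality then bound its tail.

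The shortest alternative we know of combines the Rademacher bound of Mohri & Rostamizadeh [15] with contraction and a maximal inequality for finite sets. Habib & Shihab [7] take this route for margin bounds over finite base classes, and Sauer's lemma extends it to VC classes. It avoids the entropy integral, but independent blocks and McDiarmid's inequality remain inside the bound of [15]. Blocks can also be traded for interleaved subsamples, as in Kuznetsov & Mohri [9] and Barrera & Gobet [1]. However, a union bound over such subsamples loses too much to recover the theorem of [12] (see Section III-E).

Our main observation is that the proof becomes short if one estimates the *expected excess* $\mathbb E(D-\tau)_+$ of the uniform deviation $D$ over a threshold $\tau$. This quantity controls the tail of $D$ by Markov's inequality. It passes from subsamples to the whole sample by convexity. It is also an expected supremum, once the zero function is added to the class. A single elementary inequality for expected suprema, applied once per observation, therefore handles both the dependence and the nonlinear cost, and no separate concentration argument is required.

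Several ingredients have earlier sources. Replacing one variable at a time is Lindeberg's method, which Chen et al. [4] use for learning under Dobrushin's condition. Step 2 of our Lemma 3 merges the usual ghost-sample argument with the one-coordinate proof of the contraction principle [10], in the form with offsets given by Meir & Zhang [14]. Panchenko [17] used positive parts to draw tail bounds from symmetrization. Coupling arguments show that dependence need only add a term of order $\beta(q)$ to an expected supremum (see [5]). What we contribute is the combination of these ideas into one induction that proves the whole theorem.

Section II fixes the setting. Section III states the results and compares the proofs, and Section IV concludes. Complete proofs appear in the appendix.

## II. Background and Setup

### A. Mixing Sequences

Let $(W_i)_{i\ge1}$ be a strictly stationary sequence with marginal law $P$, and write $\sigma_j^k$ for the σ-field generated by $W_j,\dots,W_k$.

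*Definition 1:* The β-mixing coefficient at lag $q\ge1$ is

$$\beta(q)=\sup_k\,\mathbb E\sup\left\{|\mathbb P(A\mid\sigma_1^k)-\mathbb P(A)|:A\in\sigma_{k+q}^\infty\right\}.$$

The sequence is *β-mixing* if $\beta(q)\to0$ as $q\to\infty$.

### B. Classification With Stationary β-Mixing Training Data

Take $W_i=(X_i,Y_i)\in\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a measurable space. The learner sees $W_1,\dots,W_n$ and is tested on a pair $W=(X,Y)$ that has law $P$ and is independent of the sequence.

For measurable $f:\mathcal X\to\mathbb R$, put $L(f)=\mathbb P\{\operatorname{sign}f(X)\ne Y\}$, with $\operatorname{sign}0$ equal to either label. When $f$ is built from the training data, this probability is conditional on those data. The Bayes error is $L^*=\inf_fL(f)$.

*Definition 2:* A rule $(f_n)$ is *Bayes-risk consistent* if $\mathbb EL(f_n)\to L^*$, or equivalently if $L(f_n)\to L^*$ in probability. It is *strongly Bayes-risk consistent* if $L(f_n)\to L^*$ almost surely.

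As in [12], the learned classifiers and the suprema that occur are taken to be measurable. We write $x_+=\max(x,0)$.

## III. Statistical Convergence and Consistency Results

### A. Regularized Boosting

Let $\mathcal H$ be a class of measurable base classifiers $h:\mathcal X\to\{-1,1\}$, and let $\mathcal F$ consist of their finite convex combinations. Given a cost function $\phi:\mathbb R\to\mathbb R^+$, define

$$C(f)=\mathbb E\,\phi(-Yf(X)),\qquad C_n(f)=\frac1n\sum_{i=1}^n\phi(-Y_if(X_i)).$$

The expectation is over the test pair only. Let $C^*$ be the infimum of $C$ over all measurable $f:\mathcal X\to\mathbb R$.

With regularization parameters $\lambda_n>0$ and tolerances $\epsilon_n\to0$, regularized boosting returns any $f_n\in\mathcal F$ such that

$$C_n(\lambda_nf_n)\le\inf_{f\in\mathcal F}C_n(\lambda_nf)+\epsilon_n.\tag{1}$$

### B. Statistical Convergence

For $\psi:[-1,1]\to\mathbb R$, define the centered costs and their uniform deviation by

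$$\ell_f(x,y)=\psi(-yf(x))-\mathbb E\,\psi(-Yf(X)),\qquad D_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\ell_f(W_i)\Big|.$$

The next lemma is the only estimate on the sample that we need.

*Lemma 1: Let $\mathcal H$ have VC dimension $V<\infty$. Let $\psi$ be $M$-Lipschitz, $M>0$, with values in an interval of length $B$. For every $\tau>0$ and every integer $1\le q\le n$,*

$$\mathbb E(D_n-\tau)_+\le4M(n+1)^V\exp\Big(-\frac{\lfloor n/q\rfloor\,\tau^2}{8M^2}\Big)+4B\beta(q).\tag{2}$$

### C. Main Consistency Result

The hypotheses are those of [12].

*A1- Sample sequence:* $(W_i)$ is strictly stationary, and $\beta(q)=O(q^{-r_\beta})$ for some $r_\beta>0$.

*A2- Cost function:* $\phi$ is differentiable, strictly increasing, and strictly convex, with $\phi(0)=1$ and $\phi(x)\to0$ as $x\to-\infty$.

*A3- Base class:* The VC dimension of $\mathcal H$ is finite, and $\inf_{f\in\mathcal F}C(\lambda f)\to C^*$ as $\lambda\to\infty$.

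*A4- Regularization parameter:* $\lambda_n\to\infty$ and $\lambda_n\phi'(\lambda_n)=o(n^{(1-c)/2})$ for some constant $c$, where $\frac1{1+r_\beta}<c<1$ if $r_\beta\le1$, and $\frac2{1+r_\beta}<c<1$ if $r_\beta>1$.

*Theorem 1 (Lozano et al. [12, Theorem 1]): Under Assumptions A1–A4, every rule satisfying (1) is Bayes-risk consistent. If $r_\beta>1$, it is strongly Bayes-risk consistent.*

To pass from the cost to the probability of error, we use a version of a known calibration result [2], [13], [21]. Its proof is included for completeness.

*Lemma 2: Under A2, for each $\delta\in(0,1)$ there is a $\gamma>0$ such that every bounded measurable $f$ satisfies*

$$L(f)-L^*\le\delta+\frac{C(f)-C^*}{\gamma}.$$

### D. Consistency Without a Mixing Rate

Adaptivity to an unknown mixing rate is proposed in [12] as future work. The mixing term in (2) involves the range of the cost and not its slope. Together with the clipping device of Bartlett & Traskin [3], this gives the following by-product, which plays no part in the proof of Theorem 1.

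*Theorem 2: Let $(W_i)$ be any strictly stationary β-mixing sequence, and assume A2 and A3. If $\lambda_n\to\infty$ and $\lambda_n^2(\log n)/n\to0$, then every rule satisfying (1) is Bayes-risk consistent.*

### E. Discussion

We first explain the role of the expected excess. Split the sample into $q$ arithmetic progressions of step $q$. Comparing one whole progression with an independent sample costs about $(n/q)\beta(q)$ in probability, so a union bound over the progressions costs about $n\beta(q)$. When $r_\beta\le1$, this need not tend to zero for any choice of $q\le n$. Independent blocks are the usual remedy. Expected excesses, however, can be averaged over the progressions, and the total cost of dependence is then $4B\beta(q)$.

The shorter proof loses nothing in the tail estimate. Assume A1, and take $\psi(x)=\phi(\lambda x)$, $M=\lambda\phi'(\lambda)$, and $B=2M$. For $0\le b<1$ and $0<\alpha<1-b$, choose $q=\lceil n^b\rceil$ and $\tau=Mn^{-(1-b-\alpha)/2}$. Then (2) and Markov's inequality give

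$$\mathbb P\{D_n>2\tau\}=O\big(n^{(1-b)/2-br_\beta}\big)$$

uniformly in $\lambda$. This implies Lemma 2 of [12], which is also the estimate used there for data-dependent regularization.

For the exponential cost, A4 forces $\lambda_n=O(\log n)$, whereas Theorem 2 allows $\lambda_n=n^a$ for any $0<a<1/2$. Theorem 2 asserts convergence in probability only. Related results are the uniform laws of Nobel & Dembo [16] for a fixed class under β-mixing, and the consistency theorems of Steinwart et al. [19] for support vector machines with dependent data.

## IV. Conclusion

Both parts of the consistency theorem of [12] follow from one bound on the expected excess of the uniform deviation, proved by repeating a single replacement step. The bound also shows that Bayes-risk consistency requires neither an algebraic mixing rate nor knowledge of the mixing coefficients.

## Appendix

### A. Preparation to the Proofs: the Replacement Step

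A *random sign* is a variable uniform on $\{-1,1\}$. We quote two facts.

- *Sauer's lemma* [18]: A class of VC dimension $V$ produces at most $(m+1)^V$ sign patterns on any $m$ points.
- *The coin-tossing bound* [8]: Independent random signs satisfy $\mathbb P\{s_1+\dots+s_m\ge x\}\le e^{-x^2/(2m)}$ for $x\ge0$.

Mixing enters only through the following reading of Definition 1. Fix $i$ and $q$, and let $U=(W_j)_{1\le j\le i-q}$, which may be empty. The laws of $(U,W_i)$ and $(U,W)$ differ by at most $\beta(q)$ on every measurable set. Indeed, on a finite union of rectangles $\bigcup_jG_j\times A_j$ with disjoint $G_j$, their difference is

$$\mathbb E\sum_j\mathbf I_{[U\in G_j]}\big(\mathbb P\{W_i\in A_j\mid U\}-P(A_j)\big).$$

This is at most $\beta(q)$ in absolute value, and the monotone class theorem extends the bound to all measurable sets. Hence, for measurable $G$ with $|G|\le B$,

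$$\mathbb E\,G(U,W_i)\le\mathbb E\,G(U,W)+2B\beta(q).\tag{3}$$

Let $\psi$ be as in Lemma 1, and put $\mathcal F_0=\mathcal F\cup\{0\}$. Note that $|\ell_f|\le B$ for all $f\in\mathcal F_0$, and that $\ell_0=0$.

*Lemma 3: Let $a(f)$, $f\in\mathcal F_0$, be uniformly bounded functions of $U$. Let $s$ be a random sign independent of $(U,X)$. Then*

$$\mathbb E\sup_{f\in\mathcal F_0}\big[a(f)+\ell_f(W_i)\big]\le\mathbb E\sup_{f\in\mathcal F_0}\big[a(f)+2Msf(X)\big]+2B\beta(q).$$

*Proof:*

*Step 1: Removing the Dependence.* The function $G(U,w)=\sup_f[a(f)+\ell_f(w)]-\sup_fa(f)$ satisfies $|G|\le B$. By (3), we may replace $W_i$ by $W$ on the left-hand side at a cost of $2B\beta(q)$. We then condition on $U$, so that $a$ is deterministic.

*Step 2: Introducing the Sign.* Put $J=\mathbb E\sup_f[a(f)+\ell_f(W)]$, and let $W'=(X',Y')$ be an independent copy of $W$. Since each $\ell_f$ has mean zero, Jensen's inequality gives both

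$$J\le\mathbb E\sup_f\big[a(f)+\ell_f(W)-\ell_f(W')\big]\quad\text{and}\quad J\le\mathbb E\sup_g\big[a(g)+\ell_g(W')-\ell_g(W)\big].$$

Add these inequalities. The centering constants cancel, and the Lipschitz property of $\psi$ gives

$$\begin{aligned}
2J&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+M|f(X)-g(X)|+M|f(X')-g(X')|\big]\\
&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+2M|f(X)-g(X)|\big]\\
&=\mathbb E\sup_{f}\big[a(f)+2Mf(X)\big]+\mathbb E\sup_g\big[a(g)-2Mg(X)\big].
\end{aligned}$$

The second line holds because the supremum of an average is at most the average of the suprema, and $X'$ has the law of $X$. In the third, symmetry between $f$ and $g$ allows the absolute value to be dropped. The last expression equals $2\,\mathbb E\sup_f[a(f)+2Msf(X)]$. ∎

### B. Proof of Lemma 1

Partition $\{1,\dots,n\}$ into its residue classes modulo $q$. Let $I=\{i_1<\dots<i_m\}$ be one of them, so that $\lfloor n/q\rfloor\le m\le n$.

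*Step 1: Writing the Excess as a Supremum.* Set $a_0(0)=0$, and $a_0(f)=-m\tau$ for $f\ne0$. Every bounded $S:\mathcal F_0\to\mathbb R$ with $S(0)=0$ satisfies

$$\sup_{f\in\mathcal F_0}\big[a_0(f)+S(f)\big]=\Big(\sup_{f\in\mathcal F}S(f)-m\tau\Big)_+.\tag{4}$$

*Step 2: Replacing the Observations.* Take random signs $s_1,\dots,s_m$ and copies $\tilde X_1,\dots,\tilde X_m$ of $X$, all independent of each other and of the data. For $0\le k\le m$, let

$$E_k=\mathbb E\sup_{f\in\mathcal F_0}\Big[a_0(f)+\sum_{j\le k}\ell_f(W_{i_j})+2M\sum_{j>k}s_jf(\tilde X_j)\Big].$$

For $k\ge1$, condition on $(s_j,\tilde X_j)_{j>k}$. The terms other than $\ell_f(W_{i_k})$ then depend only on observations with index at most $i_k-q$. Lemma 3 therefore gives $E_k\le E_{k-1}+2B\beta(q)$, and so $E_m\le E_0+2Bm\beta(q)$. By (4), this says that

$$\mathbb E\Big(\sup_{f\in\mathcal F}\sum_{i\in I}\ell_f(W_i)-m\tau\Big)_+\le\mathbb E(2MR-m\tau)_++2Bm\beta(q),\tag{5}$$

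where $R=\sup_{f\in\mathcal F}\sum_js_jf(\tilde X_j)$.

*Step 3: Counting Sign Patterns.* The sum defining $R$ is linear in $f$, so $R=\max_{h\in\mathcal H}\sum_js_jh(\tilde X_j)\le m$. Given the $\tilde X_j$, Sauer's lemma shows that this is a maximum of at most $(m+1)^V$ variables, each a sum of $m$ independent random signs. By the coin-tossing bound,

$$\mathbb E(2MR-m\tau)_+\le2Mm\,\mathbb P\Big\{R>\frac{m\tau}{2M}\Big\}\le2Mm\,(n+1)^V\exp\Big(-\frac{\lfloor n/q\rfloor\tau^2}{8M^2}\Big).\tag{6}$$

*Step 4: Establishing (2).* Suprema and positive parts are subadditive, so

$$\Big(\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\ell_f(W_i)-\tau\Big)_+\le\frac1n\sum_I\Big(\sup_{f\in\mathcal F}\sum_{i\in I}\ell_f(W_i)-|I|\tau\Big)_+.$$

Since $\sum_I|I|=n$, inequalities (5) and (6) bound the expectation of the left-hand side by half the right-hand side of (2). The same bound holds with $-\psi$ in place of $\psi$. Adding the two proves (2). ∎

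### C. Proof of Lemma 2

The expression

$$\gamma=1-\tfrac{1+\delta}2\,\phi(-t)-\tfrac{1-\delta}2\,\phi(t)$$

vanishes at $t=0$ and has derivative $\delta\phi'(0)>0$ there. Fix $t>0$ for which $\gamma>0$.

Let $\rho(x)=\mathbb E[Y\mid X=x]$ and $A=\{x:\rho(x)f(x)\le0,\ |\rho(x)|\ge\delta\}$. Let $g$ equal $t\operatorname{sign}\rho$ on $A$ and $f$ elsewhere. Given $X=x\in A$, the conditional cost of $f$ is at least $\phi(-\rho(x)f(x))\ge1$ by Jensen's inequality. The conditional cost of $g$ is

$$\tfrac{1+|\rho(x)|}2\,\phi(-t)+\tfrac{1-|\rho(x)|}2\,\phi(t)\le1-\gamma.$$

Hence $C^*\le C(g)\le C(f)-\gamma\,\mathbb P\{X\in A\}$.

At a point $x$, the label $\operatorname{sign}\rho(x)$ is optimal, and the other label has conditional error larger by $|\rho(x)|$. Thus

$$L(f)-L^*\le\mathbb E\big[|\rho(X)|\,\mathbf I_{[\rho(X)f(X)\le0]}\big]\le\delta+\mathbb P\{X\in A\}\le\delta+\frac{C(f)-C^*}\gamma.\qquad∎$$

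### D. Proof of Theorem 1

Apply Lemma 1 with $\psi(x)=\phi(\lambda_nx)$, $M=\lambda_n\phi'(\lambda_n)$, and $B=2M$. Then $D_n=\sup_{f\in\mathcal F}|C_n(\lambda_nf)-C(\lambda_nf)|$. Choose $b<c$ in the open interval that A4 prescribes for $c$, and set $q=\lceil n^b\rceil$.

By A4, $\lfloor n/q\rfloor/M^2\ge n^{c-b}$ for large $n$. So for fixed $\tau>0$, the first term of (2) decays faster than every power of $n$. In the second term, $B=O(n^{1-b})$ and $\beta(q)=O(n^{-br_\beta})$. Therefore

$$\mathbb P\{D_n>2\tau\}\le\tau^{-1}\,\mathbb E(D_n-\tau)_+=O\big(n^{1-b(1+r_\beta)}\big).$$

The exponent is negative, so $D_n\to0$ in probability. If $r_\beta>1$, the exponent is below $-1$, and $D_n\to0$ almost surely by the Borel–Cantelli lemma.

By (1),

$$C^*\le C(\lambda_nf_n)\le\inf_{f\in\mathcal F}C(\lambda_nf)+\epsilon_n+2D_n,$$

and the infimum tends to $C^*$ by A3. Hence $C(\lambda_nf_n)\to C^*$ in probability, and almost surely if $r_\beta>1$. Since $L(f_n)=L(\lambda_nf_n)$ and $\delta$ in Lemma 2 is arbitrary, $L(f_n)\to L^*$ in the same sense. ∎

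### E. Proof of Theorem 2

Fix $T>0$ and let $\pi(x)=\max(-T,\min(x,T))$. Apply Lemma 1 with $\psi(x)=\phi(\pi(\lambda_nx))$, $M=\lambda_n\phi'(T)$, and $B=\phi(T)$. For fixed $q$ and $\tau$, the first term of (2) tends to zero because $M^2=o(n/\log n)$. Thus $\limsup_n\mathbb ED_n\le\tau+4\phi(T)\beta(q)$. Letting $\tau\to0$ and $q\to\infty$ shows that $\mathbb ED_n\to0$.

Let $g_n=\pi(\lambda_nf_n)$, which has the same sign as $f_n$. The map $\pi$ is odd, and $\phi\circ\pi\le\phi+\phi(-T)$. Together with (1), this gives, for each fixed $f\in\mathcal F$,

$$C(g_n)\le C_n(g_n)+D_n\le C_n(\lambda_nf)+\epsilon_n+\phi(-T)+D_n.$$

Take expectations, and then the infimum over $f$. By A3, $\limsup_n\mathbb EC(g_n)\le C^*+\phi(-T)$. Lemma 2 now yields

$$\limsup_{n\to\infty}\mathbb EL(f_n)-L^*\le\delta+\phi(-T)/\gamma,$$

where $\gamma$ does not depend on $T$. Let $T\to\infty$ and then $\delta\to0$. ∎
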